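# On Testing Environments of Moving Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the task of testing whether objects in a $d$-dimensional grid of side $n$ move at fixed velocities and stop exactly when they collide. The tester is *time-conforming*: it probes the environment as it evolves, and cannot return to the past. Goldreich and Ron showed that for $d=1$ the number of queries need not depend on $n$, and asked whether the same holds in higher dimensions.

We show that it does not. For every $d\ge2$, and in both of their collision models, a time-conforming tester must make $\Omega(n^{1-1/d})$ queries. The bound holds for adaptive testers with two-sided error and a constant proximity parameter.

We also answer their question about one-sided error in one dimension, by presenting a time-conforming tester of polylogarithmic query complexity. Lastly, we show that a tester that may return to the past needs only $O(n^2/\epsilon)$ queries in any fixed dimension, whereas learning requires $\Omega(n^d)$ queries.

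**Keywords:** Property testing, dynamic environments, cellular automata, time-conforming testers, deposition processes, one-sided error.

## 1 Introduction

Can an observer who sees very little of a large system of colliding particles verify that the system obeys its law of motion? This question, which goes back to a suggestion of Chazelle, led Goldreich and Ron [GR14] to their model of testing dynamic environments. Objects that move in three-dimensional space are one of their two motivating examples.

The law of motion that they studied is simple: an object moves in a straight line until it collides, and then stands still forever. They proved that in one dimension this law can be tested with $\mathrm{poly}(1/\epsilon)$ queries, regardless of the size of the system. They left open the case of higher dimensions, as well as the complexity of one-sided error testing in one dimension [GR14, Open Problems 6.10 and 6.9]. We answer both questions. In particular, we show that size-independent testing is possible only in one dimension.

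### 1.1 The model

The dimension $d$ is fixed, and hidden constants may depend on it. Distances between cells are measured in the max-norm.

An *object* is a pair $(x,v)$, where $x\in[n]^d$ is its cell and $v\in\{-1,0,1\}^d$ is its velocity. It is *standing* if $v=0$ and *moving* otherwise. A *configuration* is a set of objects. The state of a cell is the set of velocities of the objects in it, and this state is fully visible.

**Definition 1.1** (stopping rules): *A stopping rule is specified by a symmetric and translation-invariant relation, called collision, on pairs of distinct moving objects. Only objects at distance at most 2 may collide. A moving object $(x,v)$ is obstructed by a standing object in cell $x+v$, and by any moving object with which it collides. In one step, standing objects remain, an obstructed object $(x,v)$ becomes $(x,0)$, and any other moving object becomes $(x+v,v)$. Objects that leave $[n]^d$ are discarded.*

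The two models of [GR14, Sec. 6.2] are stopping rules.

- In the *head-on collisions model*, $(x,v)$ and $(y,u)$ collide if $u=-v$ and $y\in\{x+v,x+2v\}$.
- In the *colliding paths model*, they collide if the segments $[x,x+v]$ and $[y,y+u]$ meet.

The description in [GR14] leaves some borderline encounters unspecified, which is one reason for treating all stopping rules at once.

An *environment* $\mathtt{ENV}$ assigns a state to each point $(j,x)\in\{0,\ldots,n\}\times[n]^d$, and $\mathtt{ENV}_j$ denotes its configuration at time $j$. The environment is *legal* if it evolves by the rule from a configuration that has at most one object per cell and no moving objects in adjacent cells. For $d=1$, both models yield the legal environments of [GR14, Sec. 6.1].

**Definition 1.2** (testers, following [GR14]): *A tester gets $n$, $\epsilon$ and query access to $\mathtt{ENV}$. With probability at least $2/3$, it accepts if $\mathtt{ENV}$ is legal, and rejects if $\mathtt{ENV}$ differs from every legal environment on more than an $\epsilon$ fraction of the points. It has one-sided error if it always accepts legal environments. It is time-conforming if the times of its queries never decrease.*

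One can always test by reading $\mathtt{ENV}_0$ and $O(1/\epsilon)$ random points. The cost is about $n^d$, which is also the cost of learning, since the initial configuration may be an arbitrary set of standing objects.

### 1.2 Our results

Our main result is a polynomial lower bound in every dimension above one.

**Theorem 1.3** (lower bound for two or more dimensions): *For every $d\ge2$ there exists $\epsilon>0$ such that, for every stopping rule, any time-conforming tester with proximity parameter $\epsilon$ makes $\Omega(n^{1-1/d})$ queries.*

Thus, $\Omega(\sqrt n)$ queries are needed in the plane, and $\Omega(n^{2/3})$ in space. As $d$ grows, the exponent approaches that of an observer who makes a query in every time step.

The theorem also rules out size-independent testers that are not time-conforming. A $q$-query tester can be emulated by a nonadaptive, hence time-conforming, tester with $2^{O(q)}$ queries. So every tester needs $\Omega(\log n)$ queries when $d\ge2$.

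The hard environments behave like a supercooled liquid. Dense streams of objects flow in $d$ directions without touching one another, and carry random bits. At a hidden time $\tau$, about $n^{d-1}$ crystals start to grow, and within $O(n^{1/d})$ steps they occupy a constant fraction of the grid. Each unit cell of a crystal absorbs one bit from each of the $d$ directions, and retains *only their parity*. The illegal environments retain fresh random bits instead.

An observer who misses the short freezing period can check a parity only if it has already read all $d$ of its inputs. However, which bits will meet depends on $\tau$. Both catching the freezing period and guessing a complete set of inputs turn out to cost $\Omega(n^{1-1/d})$ queries.

The idea of revealing a pointer only after the data is gone appears in [GR14, Thm. 3.2], following Gur and Rothblum [GuR13]. There it is realized by an automaton that is designed for the purpose and has hidden states. Random shifts are also a familiar source of lower bounds (see, e.g., [BEK+03]). Our difficulty is that the rule is given and nothing is hidden. The initial configuration determines $\tau$, yet an adaptive observer must be unable to find it, and the erasure of the inputs must be performed by the moving objects themselves.

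Our second result concerns $d=1$. The tester of [GR14] has two-sided error. For one-sided error, they proved lower bounds of $\Omega(\sqrt n)$ for nonadaptive testers and $\Omega(\log n)$ in general. They noted that binary search over time yields a polylogarithmic tester that is not time-conforming, and asked whether the time-conforming complexity is polynomial, polylogarithmic, or in between.

**Theorem 1.4** (one-sided error in one dimension): *For $d=1$, the rule of [GR14, Sec. 6.1] has a time-conforming tester with one-sided error and query complexity $\mathrm{poly}(\epsilon^{-1}\log n)$.*

The search over time is replaced by a forecast: the fate of the objects ahead of a given object tells the tester how long it can safely wait. The resulting stopping times are then tested for monotonicity. That step uses the multi-scale counting argument familiar from [EKK+00, ACCL07], applied to a partial function (cf. [DRTV18]). We bound only the query complexity of this tester.

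Our last result shows that, when the past is accessible, the exponent of the query complexity is bounded independently of the dimension.

**Theorem 1.5** (testing with access to the past): *For every $d$ and every stopping rule, there is a one-sided error tester, which is not time-conforming, that makes $O(n^2/\epsilon)$ queries.*

For comparison, legality is a local property of a $(d+1)$-dimensional array, and the generic tester of Ben-Eliezer [Ben19] for such properties makes $O(n^d)$ queries for constant $\epsilon$. Other work that followed [GR14] has dealt with threshold and spreading rules [NR21, MY24, NR25]. We know of no earlier progress on the two problems considered here.

We do not have a time-conforming tester that matches Theorem 1.3; see Section 6.

### 1.3 Organization

Section 2 shows how to program moving objects, and Section 3 uses this to prove Theorem 1.3. Theorems 1.4 and 1.5 are proved in Sections 4 and 5, which can be read independently of the rest.

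## 2 Programming moving objects

Let $e_1,\ldots,e_d$ be the unit vectors, let $\mathbb N=\{0,1,\ldots\}$, and write $\sigma(x)=x_1+\cdots+x_d$. A *$k$-line* is a line of cells parallel to $e_k$. Its *fixed coordinates* are the coordinates other than $k$.

Given a finite set of *frozen* cells, a *$k$-drop* on a $k$-line $\ell$ acts as follows. If $\ell$ has no frozen cell, then the drop *misses* and nothing happens. Otherwise, it freezes $y+e_k$, where $y$ is the frozen cell of $\ell$ with the largest $k$-th coordinate.

### 2.1 A change of clock

For an object of velocity $-e_k$ that is in cell $x$ at time $j$, the quantity $\sigma(x)+j$ does not change as long as the object moves. We call it the object's *phase*. Ordering the objects by phase turns their simultaneous motion into a sequence of drops.

**Definition 2.1** (schedules): *A schedule is a set of drops, each assigned an integer phase, such that any two drops either have phases that differ by more than $2d$, or have the same phase and lie on parallel lines at distance at least 3. The object of a $k$-drop with line $\ell$ and phase $\varphi$ has velocity $-e_k$. In free motion, it visits each $x\in\ell$ at time $\varphi-\sigma(x)$.*

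At any time, the moving objects of a schedule are at distance at least 3 from one another. Hence they never collide, and all stopping rules act on them in the same way.

**Lemma 2.2** (realizing a schedule): *Let $F\subset\mathbb Z^d$ be finite, and consider a schedule in which all drops of sufficiently small phase miss $F$. Apply the drops to $F$ in increasing order of phase. Then the following motion in $\mathbb Z^d$, defined at all integer times, obeys every stopping rule:*

1. *The cells of $F$ always hold standing objects.*
2. *The object of a drop that freezes $x$ moves freely until it reaches $x$, and stands there from the next time step on.*
3. *The object of a drop that misses moves forever.*

**Proof:** Drops of equal phase lie on disjoint lines, so their order is immaterial. Consider an object of phase $\varphi$ and velocity $-e_k$ that is in cell $x$ at time $\varphi-\sigma(x)$, and let $y=x-e_k$. If $y$ is frozen by a drop of phase $\varphi'$, then it holds a standing object from time $\varphi'-\sigma(x)+2$ on. This is at most $\varphi-\sigma(x)$ if and only if $\varphi'<\varphi$, since distinct phases differ by more than $2d$.

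Thus, the object is obstructed exactly when the next cell is in $F$ or was frozen in an earlier phase. This happens for the first time in the cell that its drop freezes, and never happens if the drop misses. ■

### 2.2 Computing a parity without leaving a trace

We need a fixed pattern of drops in which the drops of direction $k$ depend only on a bit $a_k$, while the outcome depends only on $a_1\oplus\cdots\oplus a_d$.

A *program* is a finite sequence of instructions. Each instruction has a direction $k$, and specifies for each value of $a_k$ either a $k$-drop or no action. An instruction is *fixed* if it specifies the same drop for both values.

**Lemma 2.3** (the parity gadget): *For every $d\ge2$ there are an integer $g$, sets $F_0,F_1\subseteq\{0,\ldots,g\}^d$, and a program with the following properties.*

1. *Starting from the frozen set $\{0\}$, on any input $a\in\{0,1\}^d$, no drop misses and the final frozen set is $F_{a_1\oplus\cdots\oplus a_d}$.*
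2. *There is a cell $h\in F_0\setminus F_1$ such that every axis-parallel line through $h$ meets $F_0\cap F_1$.*

**Proof:** The program first builds the *walls* $W$, which are the cells of $\{0,\ldots,g\}^d$ that have a zero coordinate. This is done by fixed instructions, in increasing order of $\sigma$: a cell $x\neq0$ is frozen by a $k$-drop for which $x_k>0$. The walls meet every axis-parallel line through $\{0,\ldots,g\}^d$, so any $h\in F_0\setminus F_1$ will satisfy Item 2.

We treat $d=2$ here, and $d\ge3$ in the Appendix. Let $g=4$, and freeze $(1,1)$ after building the walls. Let $R_i$ denote the 1-drop on the row $x_2=i$, and let $C_i$ denote the 2-drop on the column $x_1=i$. The rest of the program is
$$C_{1+a_2},\quad [R_2,R_1]_0,\quad C_1,\quad [R_3,R_4]_0,\quad C_2,C_3,C_3,\quad [R_3,R_3,R_4,R_4]_1,$$
where the drops in $[\cdots]_c$ are performed only if $a_1=c$. Writing $xy$ for the cell $(x,y)$, the cells are frozen in the following order.

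| $a_1$ | $a_2$ | cells frozen |
|---|---|---|
| 0 | 0 | 12, **22**, 21, 13, 23, 14, 24, 31, 32 |
| 0 | 1 | 21, 12, 31, 13, 23, 14, 24, 32, **33** |
| 1 | 0 | 12, 13, 21, 31, 32, 23, **33**, 14, 24 |
| 1 | 1 | 21, 12, **22**, 31, 32, 13, 23, 14, 24 |

The same eight cells appear in all four rows. The ninth is $h=(2,2)$ when the parity is 0, and $(3,3)$ when it is 1. ■

## 3 The lower bound

In this section we prove Theorem 1.3. Throughout, $d\ge2$ and $n$ is sufficiently large.

### 3.1 The construction

**Rooms.** Let $L=g+3$, and partition $\mathbb Z^d$ into *rooms* of the form $c+\{0,\ldots,L-1\}^d$, where $c\in L\mathbb Z^d$ is the room's *corner*. The *$k$-edge* of the room is $\{c+ie_k:0<i<L\}$. A *$k$-column* is the set of all rooms met by some $k$-line.

The *room program* is described relative to the corner. For $k=2,\ldots,d$, it performs the $k$-drop on the line through $e_1+\cdots+e_{k-1}$. It then runs the program of Lemma 2.3, shifted by $(1,\ldots,1)$.

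Suppose that the frozen cells of a room are its corner and some of its edges, including the 1-edge. Then the first $d-1$ drops freeze $e_1+e_2,\ldots,e_1+\cdots+e_d$. All frozen cells of the room other than $(1,\ldots,1)$ now have a zero coordinate, so they do not interfere with the shifted gadget. We record two further facts.

- Every cell frozen by the room program has at least two nonzero coordinates.
- The fixed coordinates of each of its lines lie in $\{0,\ldots,L-2\}$, and are not all zero.

**Rounds.** A *round* consists of the following *slots*, in order:

1. $L$ *backbone slots* of direction 1, then $L$ of direction 2, and so on up to direction $d$. One additional *trigger slot* is inserted just before the last backbone slot.
2. One *program slot* for each instruction of the room program.

Let $P$ be a constant multiple of $L$ that exceeds $2d+1$ times the number of slots. In particular, $P>5dL$. For $r\in\mathbb Z$, slot number $i\ge0$ of round $r$ has phase $rP+(2d+1)i$.

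**Origins.** Let $w=P\lceil n^{1/d}\rceil$ and $m=\lfloor n/(10w)\rfloor$. Since $(w/P)^{d-1}\ge m$, there is an injection
$$f:[m]\to\{0\}\times\{0,P,2P,\ldots,w-P\}^{d-1}.$$
The *origins* are the $m^d=\Theta(n^{d-1})$ corners $wy+f(y_1)$, where $y\in[m]^d$. Their coordinates are multiples of $P$ in $[w,n/10+w]$. Any two origins are at distance at least $w$, and no two lie on the same 1-line.

A *backbone $k$-line* is a $k$-line through a corner whose first $k-1$ coordinates equal those of some origin. If such a line passes within distance $w/2$ of an origin $o$, then these $k-1$ coordinates equal those of $o$.

**The medium.** Let $b$ assign a bit $b(k,r,c)$ to every direction $k$, round $r$ and $k$-column $c$. The *medium* is the following schedule.

- In each backbone slot of direction $k$, there is a drop on every backbone $k$-line.
- In each program slot of round $r$ and direction $k$, the instruction is performed once in every $k$-column $c$, using the bit $b(k,r,c)$.

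**Seeds and triggers.** For each origin $o$, we place a standing object, called a *seed*, in the cell $o-e_1-e_d$. Every axis-parallel line through a seed has a fixed coordinate that is $-1$ modulo $L$. Hence no line of the medium contains a seed.

Let $s$ be an integer such that $\tau=sP$ lies in $[n/10,n/5]$. There are $\Theta(n)$ such integers. For each origin $o$, we add one drop, called a *trigger*, on the 1-line through its seed. It is placed in the trigger slot of round
$$r_o=s+\sigma(o)/P.$$
The medium and the triggers together form a schedule.

**The legal environments.** Let $Y(s,b)$ be the legal environment whose initial configuration consists of the seeds and of those objects of this schedule whose free positions at time 0 lie in $[n]^d$. These include all the triggers. Let $Z(b)$ be the legal environment defined in the same way, but without triggers. Nothing ever stops in $Z(b)$, and it does not depend on $s$.

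The line of a trigger contains only its own seed. At time $\tau$, the trigger of $o$ is within distance $P$ of $o$ and has not yet been obstructed. Thus, *up to time $\tau$, the environment $Y(s,b)$ is $Z(b)$ with freely moving triggers added*.

### 3.2 The growth of the crystals

We first consider a single origin $o$ in the infinite grid. Denote by $(o,z)$ the room with corner $o+Lz$.

The *ideal process* of $o$ has only the seed and the trigger of $o$. Its medium is defined as above, except that its backbone $k$-lines are the $k$-lines through the corners of the rooms $(o,z)$ with $z_1=\cdots=z_{k-1}=0$.

For $z\in\mathbb N^d$, the *inputs* of room $(o,z)$ are the $d$ bits $b(k,r_o+\sigma(z)+1,c_k)$, where $c_k$ is the $k$-column that contains the room. Their sum modulo 2 is the *parity* of the room.

**Lemma 3.1** (a single crystal): *In the ideal process, all drops that precede the trigger miss. For every $\rho\ge0$, the frozen set at the end of round $r_o+\rho$ consists of:*

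1. *the seed and the cell $o-e_d$;*
2. *the corners of the rooms $(o,z)$ with $z\in\mathbb N^d$ and $\sigma(z)\le\rho$;*
3. *in each room $(o,z)$ with $z\in\mathbb N^d$ and $\sigma(z)<\rho$, the $k$-edges for which $z_1=\cdots=z_{k-1}=0$, and the cells that the room program freezes on the inputs of this room.*

**Proof:** The first assertion holds because the medium avoids the seed. In round $r_o$, the trigger freezes $o-e_d$, and the last backbone slot then freezes $o$. No line of the room program contains either cell. This proves the case $\rho=0$.

Assume the statement for $\rho$, and consider the next round. Apart from $o-e_d$, the only frozen cells on a backbone $k$-line are corners and $k$-edges. If the line has a frozen cell, then the last one is the corner of a room $(o,z)$ with $z\in\mathbb N^d$ and $\sigma(z)=\rho$. The $L$ drops on the line freeze the $k$-edge of this room and the corner of $(o,z+e_k)$.

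This new corner lies on no backbone line of a larger direction, so it does not affect the later backbone slots of the round. Every $z'\in\mathbb N^d$ with $\sigma(z')=\rho+1$ is obtained exactly once, with $k$ being its first nonzero coordinate.

Next consider a drop in a program slot, and let $(o,z)$ be the room in its column with $\sigma(z)=\rho$. The line of the drop avoids all corners and the two cells of Item 1. Hence it has no frozen cell in the rooms beyond $(o,z)$.

If $z\in\mathbb N^d$, then the drop acts in $(o,z)$ exactly as in the isolated room program, since the 1-edge of the room has just been built. If $z\notin\mathbb N^d$, then the same is true of the index of every preceding room in the column, and so the drop misses. ■

Lemma 2.2 turns the ideal process into an *ideal evolution*, whose timing we now examine. A cell $x$ that is frozen in round $r_o+\rho$ satisfies $\sigma(x-o)\le\rho P$. So its object arrives at time $\tau$ or later, and at time $\tau$ only the seed is standing. In the other direction, the objects of the program of room $(o,z)$ are all standing by time
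$$\tau+(\sigma(z)+2)P. \tag{1}$$

We now return to $Y(s,b)$. There the crystals eventually run into one another, but we shall not need to understand how. Let $\omega=\lfloor w/10\rfloor$, and call a room $(o,z)$ *designated* if $z\in\mathbb N^d$ and $\sigma(z)\le\omega/P-4$.

A designated room lies within distance $\omega$ of its origin, so it belongs to one origin only. The set of designated rooms does not depend on $s$, and its size is $K=m^d\cdot\Theta(w^d)=\Theta(n^d)$.

**Lemma 3.2** (what remains after the freezing): *For every fixed $s$, the following hold.*

1. *No bit is an input of two designated rooms.*
2. *At all times $j\ge\tau+\omega$, the environment $Y(s,b)$ depends on $b$ only through the parities of the designated rooms and the bits that are not inputs of designated rooms.*
3. *At all these times, the copy of $h$ in a designated room has state $\{0\}$ if the room's parity is 0, and is empty otherwise.*

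**Proof:** We first locate the inputs of a designated room $(o,z)$. Consider the input of direction $k$, and a cell $x$ in the corresponding column. Suppose that $\sigma(x)+j$ is a phase of round $r_o+\sigma(z)+1$, for some $j\in[\tau,\tau+\omega]$. Then $\sigma(x-o)\in[-\omega,\omega]$. The coordinates of $x-o$ other than $k$ are non-negative and have sum at most $\omega$. Hence $x$ is within distance $2\omega$ of $o$.

In other words, during $[\tau,\tau+\omega]$, all free positions that correspond to this input are within distance $0.2w$ of $o$. So designated rooms of different origins have different inputs. Rooms of the same origin and the same column use different rounds. Item 1 follows.

Since no collisions occur in the evolutions at hand, the state of a cell is determined by the previous states of the cells within distance 1. At time $\tau$, the environment $Y(s,b)$ agrees with the ideal evolution of $o$ within distance $w/2$ of $o$. Here we use the fact that all objects that are in this box at time $\tau$ started inside $[n]^d$. Also, at time $\tau$ it agrees with $Z(b)$ at distance more than $P$ from the origins.

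Therefore, at time $\tau+\omega$, it agrees with the ideal evolution of $o$ within distance $0.4w$ of $o$, and with $Z(b)$ outside all these boxes.

By the first paragraph, the inputs of the designated rooms of $o$ affect neither the boxes of other origins nor the region outside the boxes at time $\tau+\omega$. By Lemma 3.1 and Eq. (1), they affect the ideal evolution of $o$ at that time only through the parities. This proves Item 2 for time $\tau+\omega$, and hence for all later times.

Finally, let $h_z$ be the copy of $h$ in a designated room $(o,z)$. By Lemma 3.1, it holds a standing object at time $\tau+\omega$ if and only if the parity is 0. For each $k$, the room $(o,z+e_k)$ has a standing object on the $k$-line through $h_z$ from time $\tau+\omega-P$ on, by Item 2 of Lemma 2.3 and Eq. (1). This object is at distance less than $2L<P$ from $h_z$. Hence no moving object is in $h_z$ at any time $j\ge\tau+\omega$, and Item 3 follows. ■

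### 3.3 The illegal environments

Choose $s$ and $b$ uniformly at random. Let $b'$ be obtained from $b$ by replacing the first input of every designated room with a fresh random bit. Define $N(s,b,b')$ to equal $Y(s,b)$ at times smaller than $\tau$, and to equal $Y(s,b')$ from time $\tau$ on.

A legal environment that tries to imitate $N$ may use arbitrary velocities and collisions. We exclude all of them by counting.

**Lemma 3.3** (distance): *There is a constant $\epsilon>0$, depending only on $d$, such that with probability $1-o(1)$ the environment $N(s,b,b')$ is $\epsilon$-far from legal.*

**Proof:** Fix $s$ and $b$, let $Y=Y(s,b)$, and let $\theta=\lfloor\sqrt\epsilon\, n\rfloor$, where $\epsilon\le0.01$. Call a legal environment $E$ a *candidate* if it disagrees with $Y$ on at most $\epsilon(n+1)n^d$ points at times smaller than $\theta$. Since $\theta\le\tau$, every legal environment that is $\epsilon$-close to $N$ is a candidate. The set of candidates does not depend on $b'$.

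We claim that the initial configurations $E_0$ and $Y_0$ differ in $O(\sqrt\epsilon\, n^d)$ objects. First note that only $O(1)$ objects of $E_0$ can end up standing in the same cell, because no object enters a cell that already holds a standing object. We may therefore ignore the $O(n^{d-1})$ objects that are seeds or that end up standing in the cell of a seed. We also ignore the $O(\sqrt\epsilon\, n^d)$ objects that start within distance $\theta$ of the boundary.

Each remaining object $(x,v)$ in the symmetric difference causes a disagreement at every time $j<\theta$.

- If it belongs to $Y_0$, then $(x+jv,v)$ belongs to $Y_j$. It does not belong to $E_j$, since objects never start moving or turn.
- If it belongs to $E_0$, then at time $j$ it is either moving, and absent from $Y_j$ for the same reason, or standing in a cell in which $Y_j$ has no standing object.

Each point is charged $O(1)$ times. Hence there are $O(\epsilon n^{d+1}/\theta)$ such objects, and the claim follows. Consequently, the number of candidates is at most $\exp(O(\sqrt\epsilon\log(1/\epsilon))\cdot n^d)$.

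Fix a candidate $E$. By Item 3 of Lemma 3.2, each designated room has a parity value for which $N$ and $E$ disagree on its copy of $h$ during at least $n/4$ of the times in $[n/2,n]$. Under $b'$, the $K$ parities are uniform and independent. By Hoeffding's inequality, with probability at least $1-e^{-K/8}$ the two environments disagree on at least $Kn/16$ points.

Since $K=\Omega(n^d)$, a union bound over the candidates proves the lemma for a sufficiently small constant $\epsilon$. ■

### 3.4 Indistinguishability

We use the Loomis–Whitney inequality [LW49]. It asserts that every finite $A\subset\mathbb Z^d$ satisfies $|A|^{d-1}\le\prod_{k=1}^d|\pi_k(A)|$, where $\pi_k$ omits the $k$-th coordinate.

**Lemma 3.4** (indistinguishability): *For any time-conforming algorithm that makes $q$ queries, the probabilities of accepting $Y(s,b)$ and $N(s,b,b')$ differ by*
$$O\left(\frac{q\,n^{1/d}+q^{d/(d-1)}}{n}\right).$$

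**Proof:** We may assume that the algorithm is deterministic. Consider a query $(j,x)$ such that $\sigma(x)+j$ is the phase of a program slot of round $r$ and direction $k$. We say that it *touches* the bit $b(k,r,c)$, where $c$ is the $k$-column that contains $x$. Other queries touch no bit. The answer of $Z(b)$ to a query depends on no bit other than the one it touches.

Fix $b$, and run the algorithm on $Z(b)$. This run does not depend on $s$. We consider three events over the choice of $s$.

1. *Some query has its time in $[\tau,\tau+\omega)$.* This has probability $O(q\omega/n)$.

2. *Some query lies on the free trajectory of a trigger.* A cell lies on the line of at most one trigger, and then the phase of the query determines $s$. So this has probability $O(q/n)$.

3. *All $d$ inputs of some designated room are touched.* Let $q_r$ be the number of touched bits of round $r$, and let $A_r$ be the set of rooms whose $d$ columns all have their bit of round $r$ touched. By the Loomis–Whitney inequality,
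$$\sum_r|A_r|\le\sum_r q_r^{d/(d-1)}\le q^{d/(d-1)}.$$
The event requires a designated room $(o,z)\in A_r$ with $r=s+\sigma(o)/P+\sigma(z)+1$. Each pair consisting of a room and a round allows at most one value of $s$. So the probability is $O(q^{d/(d-1)}/n)$.

Now fix $s$ instead. Stop the run on $Z(b)$ just before its first query of time at least $\tau$, if there is one. This partial run is a decision tree that reads the touched bits of $b$. Call a leaf of this tree *good* if:

- no query made so far has hit a trigger;
- every designated room has an unread input; and
- the pending query, if any, has time at least $\tau+\omega$.

Reaching a leaf that is not good implies one of the three events. It thus suffices to show that, conditioned on $b$ leading to a given good leaf, the two acceptance probabilities are equal.

Before time $\tau$, both $Y$ and $N$ differ from $Z$ only at the triggers. Hence the algorithm makes the same partial run on all three. Since it is time-conforming, all its remaining queries have time at least $\tau+\omega$.

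By Lemma 3.2, the answers to these queries are a fixed function of the parities of the designated rooms and of the bits that are not their inputs. The latter bits are the same in $b$ and $b'$. Conditioned on the leaf, the unread bits are uniform and independent, and each designated room has an unread input of its own. So under both $b$ and $b'$ the vector of parities is uniform and independent of the non-input bits. The remaining answers therefore have the same distribution in both cases. ■

**Deriving Theorem 1.3.** Take $\epsilon$ as in Lemma 3.3. A tester accepts $Y$ with probability at least $2/3$, and accepts $N$ with probability at most $1/3+o(1)$. By Lemma 3.4, either $q\,n^{1/d}=\Omega(n)$ or $q^{d/(d-1)}=\Omega(n)$. In both cases, $q=\Omega(n^{1-1/d})$. ■

## 4 One-sided error in one dimension

In this section we prove Theorem 1.4. We write $+1,-1,0$ for the states of cells that hold a single object, and $\perp$ for an empty cell. We describe the treatment of objects that move to the right. Every definition and every check is also applied in mirror image.

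### 4.1 The structure of legal environments

Let $E$ be a legal environment, continued beyond time $n$ according to the rule. Its objects never share a cell and never pass one another.

A *run* is a maximal group of right-moving objects that are consecutive among the objects of $E_0$. Let $R$ be the set of their initial cells, and let $a=\min R$. There are two cases.

- The leading member stops in some cell $p$. Then the others stop in $p-1,p-2,\ldots$. The *territory* of the run is $[a,p]$, and for every integer $s\le p$ we let $T(s)=|(s,p]\setminus R|$.
- All members leave the grid. Then the territory is $[a,p]$ with $p=n$, and $T\equiv\infty$.

No other object ever enters the territory, because the next object on the left does not move right, and the next object on the right does not move right and ends beyond $p$. Each cell of the territory is visited by a member of the run. It follows that territories are disjoint.

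The $i$-th member from the right, which starts at $s_i$, reaches its final cell $p-i+1$ at time $T(s_i)$. This gives the following description. For $x$ in the territory, $j\ge0$, and $s=x-j$,
$$E(j,x)=\begin{cases}0&\text{if } j>T(s),\\ +1&\text{if } j\le T(s)\text{ and }s\in R,\\ \perp&\text{otherwise.}\end{cases} \tag{2}$$
Thus, $T(s)$ is the time at which the diagonal that starts at $s$ meets the pile of standing objects. If the run stops, then, since no two cells of $R$ are adjacent, for $s\le u\le p$ we have
$$\lfloor(u-s)/2\rfloor\le T(s)-T(u)=|(s,u]\setminus R|\le u-s. \tag{3}$$

### 4.2 The tester

Let $\lambda=\epsilon/C$ for a sufficiently large constant $C$, and set $\eta=\lambda^2$, $\Lambda=\lceil\lambda n\rceil$ and $\Delta=\lceil\eta n\rceil$. We assume $n\ge\eta^{-4}$, since otherwise the tester can read everything.

Partition $[n]$ into *blocks* of length $\Delta$, and space-time into $\Delta$-by-$\Delta$ *squares*, ignoring the leftovers. Each block $B$ splits into two *classes*:
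$$X_1=\{s\in B:\mathtt{ENV}(0,s)=+1\},\qquad X_0=B\setminus X_1.$$
A cell $u\in X_1$ is *alive* at time $j$ if $\mathtt{ENV}(j,u+j)=+1$. A cell $u\in X_0$ is *alive* at time $j$ if $\mathtt{ENV}(j,u+j)\ne0$. In both cases, $u$ is not alive if $u+j>n$.

The following procedure attempts to find $T(s)$ without going back in time.

**Procedure $\mathrm{Clock}(s)$.** For each $k$ with $2^k\le\Delta$, query $O(\eta^{-1}\log n)$ random cells of $[s,s+2^k]\cap B$ at time 0. Let $U$ consist of $s$ and of the sampled cells that are in its class. Set $j=0$, and repeat:

1. Determine which members of $U$ are alive at time $j$.
2. If $s$ is not alive, output $j-1$ and halt.
3. Otherwise, let $u$ be the largest member that is alive, and increase $j$ by $\max(1,\lfloor(u-s)/2\rfloor)$.

The procedure *fails* if $j$ exceeds $n$, or if it does not halt within $J=O(\eta^{-3}\log n)$ iterations.

We imagine that the coins of $\mathrm{Clock}(s)$ are tossed in advance for all $s$, so that $\mathrm{Clock}$ is a partial function. For a sufficiently large $M=\mathrm{poly}(1/\epsilon)$, the tester acts as follows.

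1. In each square, select $M$ random points $(j,x)$. Query each of them, along with those of $(0,x-j)$, $(0,x+j)$ and $(\Lambda,x)$ that are in the domain.
2. Select $M$ random cells $x<n$, and query $(0,x)$ and $(0,x+1)$.
3. In each block $B$, select $M$ random cells $s$. For each such $s$ and each $k$ with $2^k<2\Delta$, select $M$ random cells within distance $2^k$ of $s$. Run $\mathrm{Clock}$ on all the selected cells that lie in $B$.
4. Accept if and only if some legal environment agrees with all the answers.

The procedures are interleaved by time, so the tester is time-conforming. It makes $\mathrm{poly}(\epsilon^{-1}\log n)$ queries, and always accepts legal environments.

### 4.3 Analysis

For $A\subseteq B$, call $s\in A$ *dense in $A$* if $|A\cap[s,u]|\ge\eta(u-s+1)$ for all $u\in B$ with $u\ge s$. At most $\eta\Delta$ members of $A$ are not dense, since they can be covered greedily, from the left, by disjoint intervals in which $A$ has density below $\eta$.

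Call $s$ *equipped* if, for every $k$ with $4/\eta\le2^k\le\eta\Delta$, its set $U$ contains a cell $u$ with $\eta2^k/2\le u-s\le2^k$. Suppose that $s$ is dense in its class and $s+\eta\Delta\le\max B$. Then, for each such $k$, at least $\eta2^k/4$ cells of its class qualify. Hence, with high probability,

> (a) all but at most $3\eta\Delta$ members of each class are equipped.

Fix a class $X$, and let $A\subseteq X$ be the set on which $\mathrm{Clock}$ succeeds. Define $\psi(s)=s+\mathrm{Clock}(s)$ if $X=X_1$, and $\psi(s)=-\mathrm{Clock}(s)$ if $X=X_0$. A pair $s<u$ in $A$ is *inverted* if $\psi(s)\ge\psi(u)$. Call $s\in X$ *suspect* if one of the following holds:

- $s$ is equipped and $\mathrm{Clock}(s)$ fails;
- for some $k$ with $2^k<2\Delta$, it forms inverted pairs with at least $\eta2^k/4$ cells within distance $2^k$.

Let $G$ be the set of members of $A$ that are dense in $A$ and are not suspect. Then *$\psi$ is strictly increasing on $G$*. Indeed, if $s<u$ in $G$ were inverted, then each member of $A\cap[s,u]$ would form an inverted pair with $s$ or with $u$. There are at least $\eta(u-s+1)$ such members. Taking $2^k\in[u-s,2(u-s))$, one of $s$ and $u$ would be suspect.

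By the choice of $M$, with probability at least $2/3$, condition (a) holds together with the following conditions.

> (b) In each class with more than $\eta\Delta$ suspects, Step 3 runs $\mathrm{Clock}$ on an equipped cell on which it fails, or on an inverted pair.
>
> (c) In each class with $|G|>2\lceil\eta\Delta\rceil$, Step 3 selects one of the $\lceil\eta\Delta\rceil$ smallest and one of the $\lceil\eta\Delta\rceil$ largest members of $G$.
>
> (d) If more than $\eta n$ cells $x$ have $\mathtt{ENV}(0,x)=\mathtt{ENV}(0,x+1)\in\{\pm1\}$, then Step 2 selects one of them.
>
> (e) Whenever one of the five relations below is violated at more than an $\eta$ fraction of the points of a square, Step 1 selects such a point.

The five relations are
$$\mathtt{ENV}(j,x)=0,\qquad \mathtt{ENV}(j,x)=\perp,\qquad \mathtt{ENV}(j,x)=\mathtt{ENV}(\Lambda,x)\in\{0,\perp\},$$
$$\mathtt{ENV}(j,x)=\mathtt{ENV}(0,x-\delta j)\in\{\delta,\perp\}\quad\text{for }\delta=\pm1.$$

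It suffices to show that if the tester accepts in an execution that satisfies (a)–(e), then $\mathtt{ENV}$ is $\epsilon$-close to legal. Fix such an execution, and a legal $E$ that agrees with its answers.

Call the class $X_1$ of a block $B$ *valid* if $B$ lies in the territory of a run of $E$ and $T(\min B)<n$. Call the class $X_0$ *valid* if, in addition, at least $\Delta$ members of this run start to the right of $B$.

**Claim 4.1** (the clock is accurate): *Suppose that the tester runs $\mathrm{Clock}(s)$ for $s$ in a valid class. If it succeeds, then it outputs $T(s)$. If $s$ is equipped, then it succeeds.*

**Proof:** For $u\in U$ and $j\le T(s)+1$, the cell $u$ is alive in $E$ at time $j$ if and only if $j\le T(u)$. For $X_1$, this says that the object starting at $u$ moves until time $T(u)$. For $X_0$, it follows from Eq. (2), because $s+T(s)\le p-\Delta$ and so $u+j\le p$.

If $s$ and $u$ are alive at time $j$, then Eq. (3) gives $T(s)\ge j+\lfloor(u-s)/2\rfloor$. Hence $j$ never exceeds $T(s)+1\le n$, and the only possible output is $T(s)$.

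Suppose that $s$ is equipped, and that $T(s)-j\ge8/\eta$. Let $2^k$ be the largest power of two that is at most $\min(T(s)-j,\eta\Delta)$. The cell $u\in U$ provided for this $k$ is alive, since $T(u)\ge T(s)-2^k\ge j$. So $j$ increases by at least $\eta2^k/8$. It follows that the number of iterations is $O(n/(\eta^2\Delta)+\eta^{-1}\log n)\le J$. ■

**Claim 4.2** (the counts match): *For every run of $E$, and every $s\in[a,p]$ with $T(s)<n$, the number of cells $x\in(s,p]$ with $\mathtt{ENV}(0,x)=+1$ is $|R\cap(s,p]|\pm O(\eta n)$.*

**Proof:** Consider a valid class $X$ of a block $B$. Let $X^E$ be the corresponding class of $E$, which is $B\cap R$ or $B\setminus R$. If the tester ran $\mathrm{Clock}$ successfully on $u<u'$ in $X$, then Claim 4.1 and Eq. (3) give
$$\psi(u')-\psi(u)=|X^E\cap(u,u']|\ge1. \tag{4}$$
Thus, the tester met neither an inverted pair nor a failure on an equipped cell. By (b), there are at most $\eta\Delta$ suspects, and then (a) gives $|G|\ge|X|-5\eta\Delta$.

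Since $\psi$ is integer-valued and strictly increasing on $G$, condition (c) and Eq. (4) give $|X^E|\ge|G|-2\lceil\eta\Delta\rceil$. We conclude that $|X|\le|X^E|+O(\eta\Delta)$ for every valid class.

In each block contained in $(s,p]$, the class $X_1$ is valid. If $X_0$ is valid too, then $|X_1|=|R\cap B|\pm O(\eta\Delta)$. The blocks in which $X_0$ is not valid contain fewer than $2\Delta$ members of $R$ altogether, and in each of them $0\le|X_1|\le|R\cap B|+O(\eta\Delta)$. At most $2\Delta$ cells of $(s,p]$ are not covered by these blocks. Summing up, the claim follows. ■

**Constructing a nearby legal environment.** Call a territory of $E$ *wide* if it has at least $\Lambda$ cells. There are at most $1/\lambda$ wide territories. We define a legal environment $E'$ by specifying its initial configuration.

- In a wide territory $[a,p]$ of a right-moving run, place right-moving objects in the set $R'$ of cells $x\in(a,p)$ with $\mathtt{ENV}(0,x)=+1$ and $\mathtt{ENV}(0,x+1)\ne+1$. If the run stops, also place a standing object in $p$.
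- Treat the wide territories of left-moving runs symmetrically.
- Outside the wide territories, place a standing object in $x$ if and only if $\mathtt{ENV}(\Lambda,x)=0$.

Within $[a,p-1]$, the environment $E'$ satisfies Eq. (2) with $R'$ in place of $R$, and with $T'(s)=|(s,p-1]\setminus R'|$ in place of $T(s)$. For a run that leaves the grid, $T'\equiv\infty$.

By (d), the condition on $x+1$ discards at most $\eta n$ objects in total. Hence, for every $s<p$,
$$|\min(T(s),n)-\min(T'(s),n)|=O(\eta n). \tag{5}$$
For $T(s)<n$, this follows from Claim 4.2, applied at $\max(s,a)$. It extends to the remaining values of $s$ because $T$ and $T'$ are non-increasing, and $T$ changes by at most 1 in each step.

It remains to compare $\mathtt{ENV}$ with $E'$. We ignore the times before $\Lambda$. By that time, all objects of the other territories have stopped or left. So outside the wide territories, $E$ satisfies the relation $E(j,x)=E(\Lambda,x)\in\{0,\perp\}$.

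By Eq. (2), the points above a wide territory split into three regions, in each of which $E$ satisfies one of the five relations. With $s=x-j$, these regions are
$$\{j>T(s)\},\qquad\{j\le T(s),\ s<a\},\qquad\{j\le T(s),\ s\ge a\}.$$
Altogether, the regions are bounded by $O(1/\lambda)$ monotone curves, each of which meets $O(1/\eta)$ squares. These squares contain $O(\eta/\lambda)\cdot n^2$ points, which we also ignore.

In every other square, condition (e) implies that $\mathtt{ENV}$ satisfies the relation of its region at all but an $\eta$ fraction of the points. At a point where it does, it agrees with $E'$ unless one of the following holds:

- $x$ is an endpoint of a wide territory;
- $j$ lies between $T(s)$ and $T'(s)$;
- $s$ is the initial cell of one of the $O(\eta n+1/\lambda)$ moving objects omitted from the sets $R'$.

By Eq. (5), these exceptions amount to $O(\eta/\lambda)\cdot n^2$ points. Hence the relative distance between $\mathtt{ENV}$ and $E'$ is $O(\lambda+\eta/\lambda)=O(\lambda)\le\epsilon$. Theorem 1.4 follows. ■

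## 5 Testing with access to the past

In this section we prove Theorem 1.5. The point is that each stop can be explained by a *single* other object. So the explanation of an object's behavior is a chain, whose length does not depend on the dimension.

A *track* is a possible history of one object, from time 0 until time $n$ or until it leaves the grid. The object stands throughout, or moves throughout, or moves up to a *stopping time* $\theta<n$ and stands from time $\theta+1$ on. A track is *confirmed* if the following conditions hold.

1. At each time, its object appears in $\mathtt{ENV}$.
2. In $\mathtt{ENV}_0$, it is alone in its cell and, if it is moving, no adjacent cell holds a moving object.
3. At each time $j<n$ at which it is moving, it is obstructed in $\mathtt{ENV}_j$ if and only if $j$ is its stopping time.

These conditions can be checked with $O(n)$ queries.

A set of confirmed tracks is *closed* if each of its tracks that stops is obstructed, at its stopping time, by a track in the set. A union of closed sets is closed.

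The objects of a closed set form a legal environment. Indeed, all of them appear in $\mathtt{ENV}$, so an object that is unobstructed in $\mathtt{ENV}$ is unobstructed by them. Closedness supplies an obstruction for each stop.

Given an object in some $\mathtt{ENV}_j$, the following procedure looks for a closed set that contains it.

1. *Find a track for the object.* If it is moving, scan its trajectory from time 0 up to the first obstruction, if any. If it is standing in $x$, find the first time $j_0$ at which $x$ holds a standing object. If $j_0=0$, take the track that stands throughout. Otherwise, take the track of any object that is moving and obstructed in $x$ at time $j_0-1$. Fail unless this yields a confirmed track that contains the given object.
2. If the track has no stopping time, halt.
3. If at its stopping time $\theta$ it collides with a moving object, apply Step 1 to that object and halt. By symmetry of the collision relation, the two tracks explain each other's stops.
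4. Otherwise, it is obstructed at time $\theta$ by a standing object. Repeat the procedure with that object.

The stopping times decrease strictly from one repetition to the next. So the procedure examines $O(n)$ tracks and makes $O(n^2)$ queries. If it does not fail, then the tracks it has found form a closed set. In a legal environment, it never fails.

The tester selects $\lceil2/\epsilon\rceil$ random points $(j,x)$, applies the procedure to every object at each of them, and rejects if it ever fails.

Suppose that the procedure fails on at most an $\epsilon$ fraction of the points. Take the union of the closed sets that it finds at all other points. This is a legal environment. It is contained in $\mathtt{ENV}$, and it contains all objects of $\mathtt{ENV}$ at those points. Hence $\mathtt{ENV}$ is $\epsilon$-close to legal. An $\epsilon$-far environment is therefore rejected with probability at least $1-e^{-2}>2/3$, and Theorem 1.5 follows. ■

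## 6 Directions for further research

For $d\ge2$, the time-conforming query complexity lies between $\Omega(n^{1-1/d})$ and $O(n^d)$. The tester of Section 5 follows causes backwards in time, and we do not know how to do without this.

**Open Problem 6.1** (time-conforming upper bounds): *Is Theorem 1.3 tight for $d=2$? Is there a constant $c$ such that, in every fixed dimension, stopping rules have time-conforming testers with $O(n^c)$ queries for constant $\epsilon$?*

Our results do not separate time-conforming testers from general ones. For the latter, when $d\ge2$, the complexity lies between $\Omega(\log n)$ and $O(n^2)$.

**Open Problem 6.2** (the value of the past): *For $d\ge2$, can stopping rules be tested with polylogarithmically many queries by testers that are not time-conforming?*

## Appendix: The parity gadget in three or more dimensions

We complete the proof of Lemma 2.3 for $d\ge3$. The construction is finite, and $g$ is chosen large enough that $\{0,\ldots,g\}^d$ contains every cell it uses. We assume that the walls $W$ have been built, and order the cells coordinate-wise.

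### A.1 Storing and moving a bit

A *shape* is a finite downward-closed subset $D$ of $\{1,2,\ldots\}^d$. A cell $u\notin D$ is *addable* if $D\cup\{u\}$ is a shape. Distinct addable cells are incomparable.

We store a bit $\beta$ by means of a shape $D$ and two distinct addable cells $u_0,u_1$, called *markers*. The frozen set is $W\cup D\cup\{u_\beta\}$. The following two operations preserve $\beta$, and their drops do not depend on it.

**Filling.** If $c$ is addable and is not a marker, then a drop through $c$, in any direction, adds $c$ to $D$. More generally, consider any cell $c$ with positive coordinates such that neither $c\ge u_0$ nor $c\ge u_1$. It can be added to $D$ by treating the missing cells $c'\le c$ in increasing order. The direction of each of these drops may be chosen freely.

**Pushing $u_i$ in direction $j$.** This is allowed when $u_i+e_j$ is incomparable with $u_{1-i}$. First fill all cells strictly below $u_i+e_j$ other than $u_i$. None of them is above or equal to a marker. Then perform the $j$-drop through $u_i$. It freezes $u_i+e_j$ if $\beta=i$, and freezes $u_i$ otherwise. In both cases, $u_i$ joins the shape and $u_i+e_j$ becomes the new marker.

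Only the last drop of a push has a prescribed direction, and its line depends only on $u_i$ and $j$.

By fixed instructions, we start with $\beta=0$, with markers $u_0=(3,1,1,\ldots,1)$ and $u_1=(1,3,1,\ldots,1)$, and with the shape formed by the cells strictly below them. Note that $u_0-u_1=2e_1-2e_2$.

Whenever the markers differ by $\pm(2e_1-2e_2)$, we can *translate* both by any $e_j$, by pushing one and then the other.

When $u_0-u_1=2e_1-2e_2$, we can also *exchange* them, using the third dimension:

1. Push $u_0$ once in direction 3.
2. Push $u_1$ four times in direction 1.
3. Push $u_0$ four times in direction 2.
4. Push $u_1$ once in direction 3.

In its first three coordinates, the difference $u_0-u_1$ passes through
$$(2,-2,0),\quad(2,-2,1),\quad(-2,-2,1),\quad(-2,2,1),\quad(-2,2,0).$$
It always has both a positive and a negative coordinate, so all these pushes are allowed. The pair $(u_0,u_1)$ is replaced by $(u_1+y,u_0+y)$, where $y=2e_1+2e_2+e_3$.

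### A.2 Adding an input to the stored bit

For each $k=1,\ldots,d$, we describe a stage that replaces $\beta$ by $\beta\oplus a_k$, and in which only the $k$-drops depend on $a_k$. At the start of the stage, $u_0-u_1=2e_1-2e_2$. All filling is done by $k$-drops, with the following exception.

Suppose that we must perform a drop in a direction $j\ne k$, on a line whose $k$-th coordinate is smaller than that of both markers. Let $c$ be the first cell of the line that has positive coordinates and lies outside $D$. Then $c$ is above neither marker. We can thus fill all cells strictly below $c$, and let the given drop fill $c$. We say that this drop has been *absorbed*.

Let $S$ be the sequence of drops of directions other than $k$ that are used in exchanging $u_0$ and $u_1$. Let $S'$ be the corresponding sequence for translating the markers $u_0+7e_k$ and $u_1+7e_k$ by $y$. Let $\mu$ be the smaller of the $k$-th coordinates of $u_0$ and $u_1$. The lines of $S$ have $k$-th coordinate at most $\mu+6$, and those of $S'$ have $k$-th coordinate at most $\mu+11$. The stage is as follows.

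- If $a_k=1$, exchange the markers, translate them by $14e_k$, and absorb the drops of $S'$.
- If $a_k=0$, translate the markers by $7e_k$, absorb the drops of $S$, translate by $y$, and translate by $7e_k$ again.

In both cases, the drops of directions other than $k$ are exactly $S$ followed by $S'$. Hence the two cases can be merged into one program, by padding with instructions of direction $k$ that take no action for one value of $a_k$.

In both cases, the markers end in the cells $u_0+y+14e_k$ and $u_1+y+14e_k$, with their roles exchanged exactly when $a_k=1$. Rename these two cells $u_0$ and $u_1$. The stored bit is now $\beta\oplus a_k$. Finally, use $k$-drops to fill the shape up to the union of the two shapes that arise in the two cases. After this, neither the shape nor the markers depend on $a_k$.

After $d$ stages, the frozen set is $W\cup D\cup\{u_\beta\}$, where $\beta=a_1\oplus\cdots\oplus a_d$ and $D,u_0,u_1$ do not depend on the input. No drop has missed, thanks to the walls. Lemma 2.3 follows, with $F_i=W\cup D\cup\{u_i\}$ and $h=u_0$. ■
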